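# Zero-Variance Approximation in Polynomial Time for Highly Reliable Systems with Priority Repair Crews of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Markovian reliability models in which repair crews of bounded size serve components by static priority, with or without preemption. The state space is exponentially large, and in general there is no product form. The failed set may be given by a threshold rule, a list of cuts, or decision diagrams that follow the priority order. We construct an approximation of the value function that is exactly harmonic on the up states, and show how to evaluate it without enumerating them. It gives an exact sampler for the zero-variance path law and randomized approximation schemes for the failure probability per cycle and the mean time to failure. The running time is polynomial in the model size and in a bound on the mean return time to the all-up state. In the standard model, this bound is polynomial when the total load stays away from 1 and the repair rates are polynomially related. For that model with a single diagram, we also compute the unavailability and the mean time between failures to any precision in deterministic polynomial time, whatever the rates. Approximation becomes NP-hard if we allow either common-cause failures of arbitrary triples or unbounded crews of unequal repairmen.

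**Keywords** Monte Carlo · rare events · importance sampling · priority queues · computational complexity

## 1 Introduction

The mean time to failure (MTTF), the mean time between failures (MTBF) and the unavailability of a repairable system are usually defined through a continuous-time Markov chain (CTMC). The chain is too large for linear algebra, and its failures are too rare for crude simulation. For the MTTF, the hard quantity is the probability $\mu_0$ that the system fails before it returns to the all-up state. The standard tool for estimating it is importance sampling (IS) [4, 14].

L'Ecuyer and Tuffin [11] approximate the zero-variance IS scheme by replacing the unknown value function with a sum over dominant paths. For a fixed system without high-probability cycles, they prove that the relative error vanishes as the failure rates tend to zero. They close by asking how far the method extends to large systems, where the dominant paths are too numerous to sum.

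We answer this question for static priority repair with at most $s$ repairmen per crew, where $s$ is fixed. The numbers of components, priority classes and crews are arbitrary, and so is the redundancy. Failure propagation is confined to explicitly described modules, and the failed set is given by ordered decision diagrams. Let $H$ bound the mean time to return to the all-up state, measured in steps of the uniformized chain. We prove three results.

- In expected time polynomial in the input length and $H$, one can sample the zero-variance path law exactly. There are corresponding randomized approximation schemes for $\mu_0$ and the MTTF (Theorem 2).
- With a single diagram, the unavailability and the MTBF can be computed deterministically to $b$ bits in time polynomial in the input length, $b$ and $\log H$ (Theorem 3). For the classical machine repair model, this is polynomial for all rates and all loads.
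- Neither the restriction on propagation nor the bound on the crew size can be dropped in general, unless NP = RP (Theorem 4).

Both algorithms rest on one observation. A low-priority module that is not in service evolves independently of the rest of the system, except in polynomially many states. Adding it to the model therefore amounts to a Kronecker sum followed by a correction of polynomial rank, and these operations can be iterated at polynomial cost.

Section 2 defines the model and reviews earlier work. Section 3 introduces the IS scheme, and Section 4 analyzes its cost. Section 5 treats the steady-state measures. Section 6 gives the hardness results, and Section 7 concludes.

## 2 Markovian Model of a System with Priority Repair

Fix an integer $s\ge1$. The degree of every polynomial below may depend on $s$. The system consists of *modules*, each assigned to one *crew*. Different crews, with their modules, evolve independently, so we describe a single crew.

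Its modules are numbered $1,\dots,c$ by decreasing priority. Each has an explicit list of at most $d$ local states. The local state $0$ is called *intact*, and every other local state is labelled *waiting* or *held*. A state of the crew is a vector of local states of which at most $s$ are held. It is *congested* if at least $s$ modules are waiting. The *head* of a congested state consists of its held modules and its first $s$ waiting modules, together with their local states. The jumps obey three rules.

- **(M1)** From a state that is not congested, the rates are arbitrary, except that a jump affects at most one intact module.
- **(M2)** In a congested state, module $i$ moves from local state $a$ to $a'$ at a *failure* rate $\beta_i(a,a')$ that does not depend on the other modules. These moves form an acyclic graph, and $a'$ is held if and only if $a$ is.
- **(M3)** All other jumps from a congested state change only modules of the head. Their rates depend only on the head and on its new local states.

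There are polynomially many heads and uncongested states, so the rates can be given in tables.

**Example 1** In the *classical model*, there are $n_i$ components of type $i$, and $n=\sum_i n_i$ in all. Each fails at rate $\lambda_i>0$ and is repaired at rate $\nu_i>0$. Each type is assigned to a crew of at most $s$ repairmen, who serve by priority and do not idle while one of their components waits. We take one module per type.

Under preemptive repair, the local state is the number of failed components, and no state is held. Under nonpreemptive repair, the local state also records which repairmen work on the type, and it is held if there is at least one. In a congested state all repairmen are busy. One who finishes takes his next job from a held module or from the first waiting module. Thus (M1)–(M3) hold in both cases. □

The rules also allow spares, propagation inside a module, group repair of the head, phase-type repair times, and repair rates that depend on the repairman.

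List the modules crew by crew, each crew in priority order. A *diagram* is a layered deterministic automaton that starts at a root, reads the local states in this order, and accepts according to its last node. Its *width* is the size of its largest layer. The failed set is
$$\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_m ,$$
where each $\mathcal F_l$ is given by a diagram and excludes the all-intact state $\mathbf 0$. The rule "at least $k$ components are down" needs one diagram of width $k+1$. A list of $m$ cuts needs $m$ diagrams of width 2.

Let $Q$ be the generator, $\lambda(y)$ the total jump rate from $y$, and $\{Y_j\}$ the jump chain, with transition probabilities $p(y,y')$. As in [11], we write $\mathbf 0'$ for $\mathbf 0$ when it is re-entered, $\mathcal U_0$ for the set of up states other than $\mathbf 0'$, and $\tau$ for the first $j$ with $Y_j\in\mathcal F\cup\{\mathbf 0'\}$. Put $\mu(y)=\mathbb P_y[Y_\tau\in\mathcal F]$ and $\mu_0=\mu(\mathbf 0)$. The *zero-variance law* is the law of $(Y_0,\dots,Y_\tau)$ given $Y_0=\mathbf 0$ and $Y_\tau\in\mathcal F$.

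Let $L$ be the length of the input, which consists of the local states, the tables of rational rates and the diagrams. Let $R$ be the sum of all listed rates, so that $\lambda(y)\le R$. Let $T$ be the largest mean time for the CTMC to reach $\mathbf 0$, over all starting states.

**Assumption 1** (i) An integer $H\ge RT$ is given. (ii) From every $y\in\mathcal U_0$, some path of at most $L$ jumps reaches $\mathcal F$ without visiting $\mathbf 0'$.

Part (ii) holds in Example 1 if the system is down when all its components are. It implies
$$\mu(y)\ge 2^{-O(L^2)},\qquad y\in\mathcal U_0. \tag{1}$$

Balanced failure biasing [14], its extension to high-probability cycles [8], and the scheme of [11] have guarantees for a fixed system with vanishing failure rates. Path-ZVA [13] automates the last of these by a graph search, which may visit exponentially many states. Fast linear solvers [1, 2] also need the chain explicitly. Polynomial-time approximation schemes are known for static reliability [9, 10] and for the failure frequency [6], when the components are independent.

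In queueing theory, treating priority classes one at a time through the busy periods of the higher classes is classical [7]. Exact methods exist for one server [15] and for two classes [17]. For several servers and many classes, the recursion of [5] matches moments of busy periods and is approximate. We borrow the class-by-class idea, and the use of Kronecker sums [12]. We know of no earlier algorithm for these multiserver models with guaranteed accuracy and a cost polynomial in the number of classes.

## 3 Approximate Zero-Variance Sampling from Down Periods

Let the chain continue through $\mathcal F$ until it reaches $\mathbf 0'$. Let $N_l$ be the number of its jumps from $\mathcal F_l$ to the complement of $\mathcal F_l$. We approximate $\mu$ by the expected number of down periods,
$$v(y)=\sum_{l=1}^m\mathbb E_y[N_l],\qquad v(\mathbf 0')=0,$$
and we simulate from $\mathbf 0$ until time $\tau$ with the probabilities
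$$q(y,y')=p(y,y')\,v(y')/v(y),\qquad y\in\mathcal U_0. \tag{2}$$

In contrast to [11], we do not set $v=1$ on $\mathcal F$. All the error is then located at the end point of the path, and none accumulates along it. Sampling in proportion to a count and correcting afterwards is the coverage idea of Karp, Luby and Madras [10].

Let $\Lambda$ be the largest total rate into $\mathcal F_l$ from a state outside $\mathcal F_l$, over all $l$. Put
$$M=m(1+\Lambda T)\le m(1+H).$$

**Proposition 1** *Under Assumption 1, we have $\mu\le v\le M\mu$, and (2) defines transition probabilities. Under these probabilities:*

*(a) The estimator $X_{\rm is}=v(\mathbf 0)/v(Y_\tau)$ is unbiased for $\mu_0$. Its relative error (standard deviation divided by mean) is at most $(M-1)/(2\sqrt M)$.*

*(b) If the path is accepted with probability $1/v(Y_\tau)$, acceptance has probability at least $1/M$, and an accepted path has the zero-variance law.*

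*(c) $\mathbb E_{\rm is}[\tau]=O(H\log(2M/\mu_0))$.*

*Proof* The number of exits from $\mathcal F_l$ exceeds the number of entrances by at most one. From any $y\neq\mathbf 0$, the expected number of entrances is at most $\Lambda T$, so $v(y)\le M$. On $\mathcal F$ we have $v\ge1$, because the chain must leave $\mathcal F$ to reach $\mathbf 0'$.

No exit is counted before $\tau$. Hence, for $y\in\mathcal U_0$,
$$v(y)=\sum_{y'}p(y,y')v(y')=\mathbb E_y[v(Y_\tau)].$$
This proves the first two claims.

From any state other than $\mathbf 0$, the mean number of jumps needed to reach $\mathbf 0'$ is at most $H$. Markov's inequality and the Markov property give $\mathbb P[\tau>1+2Hk]\le2^{-k}$. Since the ratios in (2) telescope,
$$\mathbb P_{\rm is}[\tau>1+2Hk]\le M2^{-k}/\mu_0 .$$
This proves (c).

A path $\omega$ that ends at $y\in\mathcal F$ has probability $p(\omega)v(y)/v(\mathbf 0)$ under IS. This gives unbiasedness. It also gives (b), with acceptance probability $\mu_0/v(\mathbf 0)$.

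Finally, $1/v(Y_\tau)$ lies in $[1/M,1]$. If its mean is $w$, its variance is at most
$$(1-w)(w-1/M)\le w^2(M-1)^2/(4M).\qquad\square$$

Summing the dominant paths gives no such guarantee, even when the sum can be computed.

**Example 2** Take a cold standby system with states $0,\dots,n$, failure rate $1/2$, one repairman of rate 1, and $\mathcal F=\{n\}$. The only dominant path from $k\ge1$ has probability $3^{k-n}$. With this approximation, the scheme of [11] moves up with probability $9/11$ in the states $2,\dots,n-1$.

The second moment is the sum over paths of the products of $p^2/q$. In these states, the factors are $11/81$ upward and $22/9$ downward. They form an irreducible tridiagonal matrix of spectral radius $(2\sqrt{242}/27)\cos(\pi/(n-1))$, which exceeds 1 for $n\ge8$. The variance is then infinite. The estimator of Proposition 1 has variance zero here, because $Y_\tau=n$. □

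## 4 Complexity analysis

It remains to evaluate $v$, which solves a linear system of exponential size. We first consider a single crew.

For $S\subseteq\{1,\dots,c\}$, let $\mathcal Y_S$ be the set of states in which all modules outside $S$ are intact. Let $Q_S$ be the generator on $\mathcal Y_S$ obtained by suppressing the jumps that affect those modules. Let $\mathcal Z_S\subseteq\mathcal Y_S$ consist of the states with at most $3s+1$ modules that are not intact. Then $|\mathcal Z_S|\le(1+cd)^{3s+1}$.

Suppose $|S|>s$, and let $J$ be the set of the last $s+1$ members of $S$. Define
$$\mathcal E_S=\{x\in\mathcal Y_S:\ \text{fewer than } s \text{ modules of } S\setminus J\text{ are waiting}\}.$$
For $j\in J$, let $\mathcal Y_S^j$ be the set of states of $\mathcal Y_S$ in which $j$ is not held. It is the product of $\mathcal Y_{S\setminus j}$ and the set of local states of $j$ that are not held. Let $B_j$ be the generator with rates $\beta_j$ on the latter set, and put
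$$K_j=Q_{S\setminus j}\otimes I+I\otimes B_j .$$
Under $K_j$, module $j$ fails independently of the others and receives no service. We write $x^{-j}$ for $x$ with module $j$ reset to $0$.

**Lemma 1** *(a) Every $x\in\mathcal Y_S$ belongs to $\mathcal Y_S^j$ for some $j\in J$.*

*(b) From every $x\in\mathcal Y_S^j\setminus\mathcal E_S$, the generators $Q_S$ and $K_j$ have the same jumps and rates.*

*(c) The states of $\mathcal E_S$, and their successors under $Q_S$ or any $K_j$, belong to $\mathcal Z_S$.*

*Proof* Part (a) holds because at most $s$ modules are held.

In (b), at least $s$ waiting modules precede $j$, and $j$ is not held. So $x$ and $x^{-j}$ are both congested and have the same head, which excludes $j$. By (M3), they have the same service jumps. By (M2), the modules other than $j$ have the same failure jumps, and those of $j$ are given by $B_j$.

For (c), a state of $\mathcal E_S$ has at most $s-1$ waiting modules and at most $s$ held modules outside $J$. Counting $J$ as well, at most $3s$ modules are not intact. A jump adds at most one. □

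The next theorem concerns the whole system and needs no assumption on the sizes of the rates.

**Theorem 1** *Given a state $y$, a set $\mathcal A$ described by a diagram of width $D$, and an integer $N$, the numbers $(Q^k\mathbf 1_{\mathcal A})(y)$ for $0\le k\le N$ can be computed exactly in time polynomial in $L$, $D$ and $N$.*

*Proof* Consider first one crew. If $c\le s$, it has at most $d^s$ states and we compute directly. Otherwise, call $S$ *admissible* if
$$S=\{1,\dots,i\}\cup A,\qquad A\subseteq\{i+1,\dots,c\},\quad |A|=s,$$
for some $i\ge0$. There are at most $(c+1)^{s+1}$ admissible sets, and $\{1,\dots,c\}$ is one of them. If $i\ge1$, then $J=\{i\}\cup A$, and $S\setminus j$ is admissible for each $j\in J$.

Let $\sigma_i(x)$ be the node of the diagram reached after reading $x_1,\dots,x_i$. The *test functions* of $S$ are the indicators of

- the events $\{\sigma_i(x)=u,\ x_A=\alpha\}$, for all nodes $u$ and all vectors $\alpha$ of local states;
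- the single states of $\mathcal Z_S$.

The set of *test points* is $\mathcal X_S=\mathcal Z_S\cup\{y_S\}$, where $y_S$ is $y$ with the modules outside $S$ reset to $0$. Both families have polynomial size.

These families are stable under the removal of a module $j\in J$. If $x\in\mathcal X_S$, then $x^{-j}\in\mathcal X_{S\setminus j}$. If $g$ is a test function of $S$, the function $g_a$ obtained by fixing $x_j=a$ is a sum of test functions of $S\setminus j$. Indeed, for the first kind, $g_a$ is a 0–1 function of $(\sigma_{i-1}(x),x_{J\setminus j})$. For the second kind, it is zero or the indicator of a state of $\mathcal Z_{S\setminus j}$.

We tabulate $(Q_S^kg)(x)$ for all admissible $S$, test functions $g$, test points $x$ and $k\le N$, in order of increasing $|S|$. When $|S|=s$, we compute directly.

Let $|S|>s$. For each test point $x$, choose $j$ as in Lemma 1(a). The two terms of $K_j$ commute, so
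$$(K_j^kg)(x)=\sum_a\sum_{r=0}^k\binom kr\,(Q_{S\setminus j}^{\,r}\,g_a)(x^{-j})\;B_j^{k-r}(x_j,a). \tag{3}$$
The right side is available from the table of $S\setminus j$. In particular, we obtain $K_j^k(x,e)$ for all $e\in\mathcal E_S\cap\mathcal Y_S^j$.

Put $h_k=Q_S^kg$. On $\mathcal Y_S^j$ we have
$$h_k=K_jh_{k-1}+(Q_Sh_{k-1}-K_jh_{k-1}),$$
and the term in parentheses vanishes outside $\mathcal E_S$ by Lemma 1(b). Iterating gives
$$h_k(x)=(K_j^kg)(x)+\sum_{r=0}^{k-1}\ \sum_{e\in\mathcal E_S\cap\mathcal Y_S^j}K_j^{k-1-r}(x,e)\,(Q_Sh_r-K_jh_r)(e). \tag{4}$$
By Lemma 1(c), the last factor involves $h_r$ only on $\mathcal Z_S$. Hence (4) determines $h_0,h_1,\dots,h_N$ successively at all test points.

This takes polynomially many operations. After the rates are multiplied by a common denominator, all the numbers involved are integers of polynomial length. For $S=\{1,\dots,c\}$, the function $\mathbf 1_{\mathcal A}$ is a sum of test functions. This settles the case of one crew.

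With several crews, let $W_r(t)$ be the following matrix. Its $(u,u')$ entry is the probability that the state of crew $r$ at time $t$, started from its part of $y$, leads the diagram from node $u$ to node $u'$. The case just treated gives the Taylor coefficients of $W_r$ up to order $N$. By independence, $(e^{tQ}\mathbf 1_{\mathcal A})(y)$ is the sum of the entries of $W_1(t)W_2(t)\cdots$ from the root to the accepting nodes. Multiplying the truncated series completes the proof. □

**Theorem 2** *Fix $s$, and suppose that (M1)–(M3) and Assumption 1 hold.*

*(a) For any state $y$, the value $v(y)$ can be computed deterministically with relative error $2^{-b}$ in time polynomial in $L$, $H$ and $b$.*

*(b) A path with exactly the law (2), and a path with exactly the zero-variance law, can each be generated in expected time polynomial in $L$ and $H$.*

*(c) Both $\mu_0$ and the MTTF can be estimated within a factor $1\pm\delta$, with probability at least $3/4$, in time polynomial in $L$, $H$ and $1/\delta$.*

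*Proof* (a) Define the total exit rate
$$f(x)=\sum_{l=1}^m\mathbf 1_{\mathcal F_l}(x)\sum_{x'\notin\mathcal F_l}Q(x,x').$$
We first write $f$ in terms of diagrams. The jumps are generated by polynomially many rules. Each rule has a constant rate, applies on a product of sets of local states, and overwrites some coordinates with constants.

This is clear for (M1). For (M2) and (M3), note that having a given head is a product condition. A module outside the head must be intact if it precedes the last waiting module of the head, and must not be held otherwise.

For each rule and each $l$, consider the states of $\mathcal F_l$ where the rule applies and leads out of $\mathcal F_l$. Two copies of the diagram of $\mathcal F_l$, run in parallel, recognize this set. So $f$ is a linear combination of polynomially many indicators of diagrams of polynomial width, and Theorem 1 gives $(Q^kf)(x)$ at any state $x$. It also gives $Q^k(x,\mathbf 0)$.

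Let $\tilde Q$ be $Q$ with $\mathbf 0$ made absorbing, and put $f_k=\tilde Q^kf$. The two generators differ in one row. As in (4),
$$f_k(x)=(Q^kf)(x)-\sum_{r=0}^{k-1}Q^{k-1-r}(x,\mathbf 0)\,(Qf_r)(\mathbf 0).$$
This determines $f_k$ recursively at $y$, at $\mathbf 0$ and at the successors of $\mathbf 0$.

Put $\tilde P=I+\tilde Q/R$. Since $f(\mathbf 0)=0$, we have
$$v(y)=R^{-1}\sum_{k\ge0}(\tilde P^kf)(y),\qquad y\ne\mathbf 0 .$$
Each term is a binomial combination of the $f_r(y)$. The chain $\tilde P$ is absorbed after at most $H$ steps on average, so the remainder after $2Hr$ terms is at most $M2^{-r}$. By (1), it suffices to take $r=b+O(L^2+\log H)$. Finally, $v(\mathbf 0)=\sum_y p(\mathbf 0,y)v(y)$.

(b) Each state has polynomially many successors. To choose one, we compare a uniform random number with the cumulative sums of (2), refining both until the comparison is decided. The probability that $b$ bits do not suffice is at most $2^{-b}$ times a polynomial. Each step is therefore exact and has polynomial expected cost. The acceptance test is handled in the same way. Proposition 1 and (1) bound the expected numbers of steps and of trials.

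(c) By Proposition 1(a) and Chebyshev's inequality, $O(M/\delta^2)$ copies of $X_{\rm is}$ suffice for $\mu_0$. We evaluate them to the required precision by (a).

By regeneration, the MTTF equals $\mathbb E[Z]/\mu_0$, where $Z=\sum_{j<\tau}1/\lambda(Y_j)\ge1/R$. Given the jump chain, $Z-1/\lambda(\mathbf 0)$ is the conditional mean of a duration that is at most the time to reach $\mathbf 0$ from $Y_1$. By the Markov property, the latter has second moment at most $2T^2$. So $\mathrm{Var}[Z]/(\mathbb E[Z])^2\le2H^2$, and $O(H^2/\delta^2)$ crude runs suffice for the numerator.

Stopping after a large constant multiple of the expected time turns this into a worst-case time bound. □

**Corollary 1** *In Example 1, let each $\mathcal F_l$ be a nonempty increasing set of configurations of failed components. Put $\rho=\sum_in_i\lambda_i/\nu_i$ and $\kappa=\nu_{\max}/\nu_{\min}$, and suppose $\rho<1$. Then Theorem 2 holds with $H=\lceil Ln^2\kappa/(1-\rho)\rceil$. If $m=1$, the relative error of $X_{\rm is}$ is at most*
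$$\frac{a}{2\sqrt{1+a}},\qquad\text{where } a=\frac{n\kappa\rho}{1-\rho}.$$

*Proof* Consider the sum of $1/\nu_i$ over the failed components. It is at most $n/\nu_{\min}$, and its drift outside $\mathbf 0$ is at most $\rho-1$. So $T\le n/(\nu_{\min}(1-\rho))$. Only failures enter an increasing set, so $\Lambda\le\sum_in_i\lambda_i\le\rho\nu_{\max}$. Finally, $R\le Ln\nu_{\max}$. □

Thus, for $m=1$ and fixed $\rho$ and $\kappa$, the relative error is $O(\sqrt n)$ however small $\mu_0$ is. For a fixed system with failure rates $O(\varepsilon)$, it is $O(\varepsilon)$, so it vanishes in the sense of [11].

## 5 Steady-state measures for arbitrary rates

Under heavy load, or with widely separated repair rates, $H$ can be exponential in $L$. The steady-state measures remain tractable if we apply Lemma 1 to resolvents instead of powers. Used directly, that recursion would need the resolvent at exponentially many shifted arguments. We avoid this by interpolation.

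We use two facts about interpolation in $N+1$ Chebyshev points of $[-1,1]$ [16, Theorems 8.2 and 15.2]. If a function is analytic and bounded by $C$ inside the ellipse with foci $\pm1$ and semimajor axis $5/4$, the uniform error is at most $4C2^{-N}$. The Lebesgue constant is at most $1+(2/\pi)\log(N+1)\le N+1$. All matrix norms below are maximum absolute row sums.

**Theorem 3** *Fix $s$, and suppose that (M1)–(M3) and Assumption 1 hold. The stationary probability of a set given by a diagram of width $D$ can be computed deterministically within $2^{-b}$ in time polynomial in $L$, $D$, $b$ and $\log H$. If $m=1$, the unavailability and the MTBF can be computed with relative error $2^{-b}$ in time polynomial in $L$, $b$ and $\log H$.*

*Proof* The stationary law $\pi$ is a product over the crews. By the matrix product used in Theorem 1, whose factors are stochastic, it suffices to approximate $\pi(g)$ for one crew and the indicator $g$ of a diagram. Rescale time so that $R=1$.

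*Reduction to a resolvent.* Let $w(x)$ be the expected integral of $g-\pi(g)$ up to the hitting time of $\mathbf 0$, starting from $x$. Then $w(\mathbf 0)=0$, $|w|\le H$ and $-Qw=g-\pi(g)$. It follows that, for $z>0$,
$$\big|z\,((z-Q)^{-1}g)(\mathbf 0)-\pi(g)\big|=z^2\,\big|((z-Q)^{-1}w)(\mathbf 0)\big|\le zH .$$
Let $z_0$ be the largest power of 2 not exceeding $2^{-b-2}/H$, and put $\eta=2^{-b-2}z_0/(cd)$.

To each local state that is not held, attach a killing rate smaller than $d\eta$. Choose these rates so that the diagonal entries of each $B_j$ become distinct multiples of $\eta$. From now on, $Q_S$ includes the killing rates of the modules in $S$, and $B_j$ includes those of $j$. Lemma 1 remains true. By the resolvent identity, $z_0(z_0-Q)^{-1}g$ changes by at most $cd\eta/z_0=2^{-b-2}$.

By (M2), $B_j$ is triangular. It now has distinct eigenvalues $-\gamma_k\in[-2,0]$. Its spectral projectors
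$$\Pi_k=\prod_{r\ne k}\frac{B_j+\gamma_r}{\gamma_r-\gamma_k}$$
have norm at most $(5/\eta)^d$, and
$$G:=(z-K_j)^{-1}=\sum_k(z+\gamma_k-Q_{S\setminus j})^{-1}\otimes\Pi_k. \tag{5}$$

*One step of the recursion.* We keep the admissible sets, test functions and test points of Theorem 1. Sets with at most $s$ modules are solved directly. Let $|S|>s$ and $z\in[z_0,2^{c+1}]$. For a test function $g$, we seek $h=(z-Q_S)^{-1}g$ on $\mathcal X_S$.

For $x\in\mathcal X_S\setminus\mathcal E_S$, choose $j$ as in Lemma 1(a), and put $E=\mathcal E_S\cap\mathcal Y_S^j$. Let $\Phi$ be the hitting distribution of $E$ under $K_j$, discounted at rate $z$. It is substochastic, and the strong Markov property gives $G_{\cdot E}=\Phi\,G_{EE}$. Applying $z-K_j$ and keeping the rows in $E$, we get
$$G_{EE}^{-1}=((z-K_j)\Phi)_{EE},$$
which has norm at most $z+5$. So $\Phi(x,\cdot)=G_{xE}G_{EE}^{-1}$.

By Lemma 1(b), $(z-K_j)(h-Gg)$ vanishes outside $E$. Therefore
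$$h(x)=(Gg)(x)+\sum_{e\in E}\Phi(x,e)\,\big[h(e)-(Gg)(e)\big]. \tag{6}$$
For $e\in\mathcal E_S$, we use instead
$$h(e)=\Big[g(e)+\sum_{x\ne e}Q_S(e,x)h(x)\Big]\Big/\big[z-Q_S(e,e)\big]. \tag{7}$$

By Lemma 1(c), equations (6) and (7) form a closed system $h=h^0+Wh$ on $\mathcal X_S$, with $W$ substochastic. The rows of $W$ in $\mathcal E_S$ have sums at most $1/(1+z)$, and the other rows are supported on $\mathcal E_S$. Hence $\|W^2\|\le1/(1+z)$ and $\|(I-W)^{-1}\|\le2+2/z_0$.

By (5), all the coefficients come from resolvents of the sets $S\setminus j$, applied to test functions and evaluated at test points, with arguments $z+\gamma_k$. They are combined by linear operations and two rounds of matrix inversion. The dimensions are polynomial, and we have bounded the norms of all the matrices and inverses. Consequently there is a number $\Gamma\ge1$, with $\log\Gamma$ polynomial in $L,D,b,\log H$, such that input errors $\xi\le1/\Gamma$ cause output errors at most $\Gamma\xi$.

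*Interpolation.* If $|S|=c-r$, we store each function $z\mapsto((z-Q_S)^{-1}g)(x)$ on $[z_0,2^{r+1}]$, as a Chebyshev interpolant of degree $N$ on every dyadic interval $[\theta,2\theta]$. Since $2^{r+1}+2\le2^{r+2}$, the arguments needed in (5) lie in the range stored for $S\setminus j$.

These functions are analytic for $\operatorname{Re}z>0$ and bounded by $1/\operatorname{Re}z$. The ellipse around $[\theta,2\theta]$ lies in $\operatorname{Re}z\ge7\theta/8$. So the interpolation error is at most $8\cdot2^{-N}/z_0$. Rounding the nodes and values to polynomially many bits at most doubles this bound.

The largest error $\xi_r$ at level $r$ thus satisfies
$$\xi_r\le(N+1)\Gamma\,\xi_{r+1}+16\cdot2^{-N}/z_0 .$$
There are at most $c$ levels. A polynomial value of $N$ therefore keeps every $\xi_r$ below $1/\Gamma$ and makes the final error, summed over the test functions that form $g$, at most $2^{-b-1}$. This proves the first claim.

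For $m=1$, the unavailability is $\pi(\mathcal F)$ and the MTBF is $1/\pi(f)$, with $f$ as in Theorem 2. Both expectations are covered by the first claim. Moreover,
$$\pi(\mathcal F)\ge\pi(f)\ge\pi(\mathbf 0)\lambda(\mathbf 0)\mu_0,\qquad \pi(\mathbf 0)\ge1/(1+H).$$
By (1), polynomially many additional bits give the relative accuracy. □

**Corollary 2** *In Example 1 with $s$ fixed, let $\mathcal F$ be a nonempty increasing set given by one diagram. For arbitrary positive rates, the unavailability and the MTBF can be computed with relative error $2^{-b}$ in time polynomial in $L$ and $b$.*

*Proof* From any state, at most $n$ consecutive repairs lead to $\mathbf 0$. So we may take $H=\lceil n(R/\nu_{\min})^n\rceil$, whose logarithm is polynomial in $L$. □

## 6 Two intractable extensions

**Theorem 4** *Unless NP = RP, no randomized polynomial-time algorithm approximates $\mu_0$ within a factor 2 in either of the following variants of Example 1:*

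*(a) There is one repairman, and common-cause events may strike three components in different modules.*

*(b) Failures are independent, there is one nonpreemptive crew whose size is part of the input, and a repair rate is given for each pair of a repairman and a component.*

*This holds even when $\mathcal F$ is increasing and given by one diagram, and $T$ and all jump rates are polynomially bounded.*

*Proof* We reduce from exact cover by 3-sets, which is NP-complete [3]. The input is a set of $3k$ elements and $t\ge k$ triples. The question is whether $k$ of the triples cover all the elements.

In both constructions, the total repair rate outside $\mathbf 0$ is at least 1, and a failure jump affects at most three components. Let $\Lambda'\le1/6$ bound the total failure rate. The number of failed components has drift at most $-1/2$ outside $\mathbf 0$, so $T\le2n$.

At most $3\ell$ repairs can precede failure jump number $\ell+1$. For that jump to occur in the cycle, $\ell$ of the $4\ell$ jumps after the first must be failures. Hence
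$$\mathbb P[\text{the cycle has more than }\ell\text{ failure jumps}]\le\binom{4\ell}{\ell}\Lambda'^{\,\ell}\le(16\Lambda')^\ell. \tag{8}$$

(a) Take one component per element, with repair rate 1. Each triple is struck at rate $\varepsilon$, and the system fails when all components are down. If an exact cover exists, then $\mu_0\ge t^{-1}(\varepsilon/2)^{k-1}$. Otherwise (8) gives $\mu_0\le(16t\varepsilon)^k$. An $\varepsilon$ with polynomially many bits separates these bounds by a factor greater than 4.

(b) Take a component $(C,e)$, called an *item*, for each triple $C$ and each $e\in C$. Add $N=t^3$ *fillers*. All $n=3t+N$ components fail at rate $\varepsilon$. There is one repairman per element $e$. He repairs the items $(C,e)$ at rate 1 and everything else at rate $16k$. A failing component goes to the first idle repairman, if there is one.

The system fails when all the fillers, and all the items of at least $k$ triples, are down. If the items of each triple are consecutive in the priority order, this set has a diagram of polynomial width.

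Put $\ell=3k+N$. Reaching $\mathcal F$ takes at least $\ell$ failures. Call a path to $\mathcal F$ *direct* if it has exactly $\ell$ failures, and hence no repairs.

If an exact cover exists, let its items fail first, in the order of the repairmen, and then the fillers in any order. The total jump rate stays below $4k$, so
$$\mu_0\ge N!\,n^{-1}(\varepsilon/4k)^{\ell-1}. \tag{9}$$

Suppose no exact cover exists. On a direct path, the total repair rate is then at least $16k$ once a filler is down. Otherwise the filler would be waiting, and every repairman would hold an item of his own element. These $3k$ items would be all the items that fail on the path, so they would form an exact cover.

There are at most $N!\,n^{6k}$ direct paths, and each has probability at most $n^{-1}\varepsilon^{\ell-1}(16k)^{1-N}$. The ratio of their total probability to the right side of (9) is at most
$$n^{6k}(4k)^{3k}4^{1-N},$$
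which is below $1/8$ for large $t$. By (8), the other paths contribute at most $(16n\varepsilon)^\ell$. This is also below $1/8$ of the right side of (9), for an $\varepsilon$ with polynomially many bits.

In both cases, a factor 2 approximation would decide exact cover. Then NP would be contained in BPP, which implies NP = RP. □

## 7 Conclusion

For priority repair by crews of bounded size, the exponential size of the state space does not prevent zero-variance approximation. When the failed set is given by ordered diagrams, the expected number of down periods can be evaluated at any state in time polynomial in $L$ and $H$. It yields a bounded likelihood ratio and an exact sampler for the zero-variance law. The same decomposition gives the steady-state probabilities of the classical model, with any number of priority classes and arbitrary rates, in polynomial time.

These are complexity results. The polynomials have high degree, and we have not implemented the algorithms. Two questions remain open: whether unbounded crews of identical repairmen are tractable, and whether, for a single crew, $H$ can be replaced by $\log H$ in the cost of estimating the MTTF.
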